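# Breaking Otter's Threshold without Community Recovery: A Sharp Detection Threshold for Subcritical Block Models with Bounded Degree Corrections

Claude

*Autonomous unpublished manuscript*

## Abstract

Two sparse graphs are subsampled with probability $s$ from a parent block model with two symmetric communities, average degree $\lambda=O(1)$ and divergence parameter $\epsilon$. The vertices carry hidden i.i.d. weights $\omega$ of mean one, bounded away from $0$ and $\infty$. For $\omega\equiv1$, Chen, Ding, Gong and Li showed that correlation can be detected efficiently slightly below Otter's threshold $\sqrt\alpha$, provided that the communities can be recovered. We show that unequal weights remove this proviso.

We define a threshold $s_*$ by an explicit series over *marked trees*. For every $\epsilon$ and every $s>s_*$, a test running in time $n^{1+o(1)}$ has vanishing error. We have $s_*<\sqrt\alpha$ for every nonconstant $\omega$, and weights of arbitrarily small variance can make $s_*$ arbitrarily small.

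Our main result is a matching, unconditional lower bound. If the parent is at or below the Kesten–Stigum threshold, that is, $\epsilon^2\lambda\mathbb E\omega^2\le1$, then the information-theoretic threshold for strong detection is $\min\{s_*,(\lambda\mathbb E\omega^2)^{-1/2}\}$. If also $\lambda\mathbb E\omega^2\le1/\alpha$, then $s_*$ is both the statistical and the computational threshold.

## 1 Introduction

Given two graphs with scrambled vertex labels, one may try to find the hidden correspondence, or only to decide whether the graphs are dependent. The second problem is well understood for two subsamples, at rate $s$, of an Erdős–Rényi graph of constant average degree $\lambda$. Counting trees succeeds when $s>\sqrt\alpha$ [MWXY24]. Here $\alpha\approx0.338$ is Otter's constant: there are $(\alpha+o(1))^{-k}$ unlabeled trees with $k$ edges [Ott48]. Low-degree evidence suggests that efficient tests can do no better [DDL23]. With unlimited time, the threshold is $\min\{\sqrt\alpha,\lambda^{-1/2}\}$ [Fen25].

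Chen, Ding, Gong and Li [CDGL25] asked which structured models share the threshold $\sqrt\alpha$. For the symmetric two-community block model, they improved it to $\sqrt\alpha-\delta$, for a small $\delta>0$, whenever each observed graph is above the Kesten–Stigum (KS) threshold. Below the KS threshold, the evidence is that Otter's barrier remains [CDGL24, Li25]. This leaves two questions. Does the improvement need community recovery, and how large can it be? We answer both for subcritical block models with degree corrections.

**Definition 1.1 (Degree-corrected block model).** Fix $\lambda>0$, $\epsilon\in[0,1)$, and a law $\mu$ of mean one on an interval $[\omega_-,\omega_+]\subset(0,\infty)$. Write $m_h=\mathbb E\omega^h$ for $\omega\sim\mu$. Give the vertices $v\in[n]$ independent weights $\omega_v\sim\mu$ and independent uniform signs $\sigma_v$. Given these, join each pair $uv$ independently with probability $\lambda\omega_u\omega_v(1+\epsilon\sigma_u\sigma_v)/n$.

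**Definition 1.2 (Correlated model).** Fix $s\in(0,1)$ and sample a parent graph as above. Form $A$ and $B$ by keeping each parent edge with probability $s$, independently for the two graphs. Then relabel $B$ by a uniform permutation. Let $\mathbb P$ be the law of $(A,B)$, and let $\mathbb Q$ be the product of its marginals. A test achieves *strong detection* if its errors under $\mathbb P$ and $\mathbb Q$ both tend to zero.

The weights and signs are not observed. The case $\omega\equiv1$ is the model of [CDGL25].

**Definition 1.3 (The threshold).** For $h\ge0$, sample $\omega$ from $\omega^h\mu(d\omega)/m_h$, then $D\sim\mathrm{Poi}(\lambda\omega)$, and then two conditionally independent variables $X,X'\sim\mathrm{Bin}(D,s)$. Let $q_h$ be the law of $X$. Let $1=\rho_{h,0}\ge\rho_{h,1}\ge\cdots$ be the eigenvalues of the operator
$$R_hf(x)=\mathbb E[f(X')\mid X=x]\quad\text{on }L^2(q_h).$$
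A *marked tree* $\mathbf T=(T,\mathsf i)$ is a tree $T$ with at least one edge, together with marks $\mathsf i(v)\in\{0,1,\dots\}$ that are nonzero at the leaves. Put
$$\rho(\mathbf T)=s^{|E(T)|}\prod_{v\in V(T)}\rho_{\deg v,\,\mathsf i(v)},\qquad \mathcal Z(s)=\sum_{\mathbf T}\rho(\mathbf T)^2,$$
where the sum is over isomorphism classes. Define $s_*=s_*(\lambda,\mu)=\sup\{s\in(0,1):\mathcal Z(s)<\infty\}$.

**Theorem 1.4.** Fix $\lambda,\epsilon,\mu,s$ as above.

1. If $s>s_*$, then strong detection is achieved in time $n^{1+o(1)}$.
2. If $s<s_*$, $\lambda s^2m_2<1$ and $\epsilon^2\lambda s(2-s)m_2<1$, then $\limsup_n\mathsf{TV}(\mathbb P,\mathbb Q)<1$.
3. If $\lambda s^2m_2>1$, then $\mathsf{TV}(\mathbb P,\mathbb Q)\to1$.

In particular, if $\epsilon^2\lambda m_2\le1$, then the information-theoretic threshold for strong detection is $\min\{s_*,(\lambda m_2)^{-1/2}\}$.

Let $\alpha_k$ be the radius of convergence of the generating function of unlabeled trees whose vertices are colored arbitrarily with $k$ colors.

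**Theorem 1.5.** Fix $\lambda>0$.

1. We have $0<s_*\le\sqrt\alpha$, and $s_*=\sqrt\alpha$ if and only if $\omega\equiv1$.
2. If $\omega$ takes $k$ values, then $s_*\ge\sqrt{\alpha_k}$.
3. For every $\eta>0$, some finitely supported $\mu$ has $\operatorname{Var}\omega\le\eta$ and $s_*\le\eta$.

**Remark 1.6.** Suppose that $\epsilon^2\lambda m_2\le1$ and $\lambda m_2\le1/\alpha$. Then $s_*\le(\lambda m_2)^{-1/2}$. So an almost linear-time test succeeds above $s_*$, and no test succeeds below it. The signs cannot be weakly recovered from either graph in this regime [GLM18]. Otter's threshold is nevertheless broken for every nonconstant $\omega$, even if the parent has no giant component.

**Remark 1.7.** For $\omega\equiv1$, it is conjectured in [CDGL25] that the computational threshold depends only on the optimal accuracy of community recovery. We do not settle that conjecture. Our results show that it does not extend to degree-corrected models. In the regime of Remark 1.6 the accuracy is always trivial, while the threshold can equal $\sqrt\alpha$ or be arbitrarily close to $0$.

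### 1.1 Other related works

**Tree statistics.** Our test has the bilinear form introduced in [MWXY24]. Ganassali, Massoulié and Semerjian [GMS24] diagonalized the likelihood ratio of correlated Poisson Galton–Watson trees in a basis indexed by trees. Marked trees play that role for mixed Poisson degrees. The idea of beating Otter's constant by decorating trees comes from [CDGL25]. Their decorations are long paths, and ours are functions of degrees.

**Lower bounds.** Wu, Xu and Yu [WXY23] decomposed the second moment of the Erdős–Rényi likelihood ratio into edge orbits, after truncating the intersection graph. Feng [Fen25] reached the sharp constant by conditioning that graph to be a forest and summing over unlabeled forests. This is the closest earlier result, and we use the same skeleton. The case $\omega\equiv1$, $\epsilon=0$ of our information-theoretic threshold is Feng's theorem. Item 3 of Theorem 1.4 is a routine version of the dense-subgraph test of [DD23].

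**Inhomogeneous graphs.** Definition 1.1 goes back to [CL02, KN11]. Matching of correlated inhomogeneous graphs with growing degrees is studied in [RS23, DFW23].

### 1.2 Key challenges and innovations

The proofs in [WXY23, Fen25] rely on the independence of distinct edge orbits. Hidden weights destroy this independence, because edges that share a vertex interact. Revealing the weights would restore it, but would make the testing problem easier and lose the sharp constant.

We factorize over cycles of vertices instead. Incomplete edge orbits are cut into runs, and a Gaussian integral separates the two endpoints of every run. The weight of a vertex cycle then becomes the expected number of fixed points of a monotone random map. A bijection relates this number to the traces of the operators $R_h$, which is why the two bounds meet.

One global constraint survives the Gaussian integral: the number of endpoints of runs of each length must be even. Ignoring it costs a power of $n$, while we need a bounded second moment. We recover the loss with a sign-reversing involution.

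### 1.3 Discussions and perspectives

*The community condition.* Item 2 of Theorem 1.4 requires the union of the aligned graphs to be below the KS threshold. We expect $\epsilon^2\lambda sm_2<1$ to suffice, but do not prove it.

*Larger degrees.* When $(\lambda m_2)^{-1/2}<s<s_*$, detection is possible. We prove no computational lower bound in this range.

### 1.4 Notation and paper organization

We write $\mathsf v(S)$ and $\mathsf e(S)$ for the numbers of vertices and edges of $S$, and $\mathrm{inj}(S,A)$ for the number of injective homomorphisms from $S$ to $A$. The falling factorial is $(x)_k$, and $(-1)!!=1$. Positive constants $c,C$ may depend on fixed parameters but not on $n$, which is assumed large.

Section 2 reduces Items 1 and 2 of Theorem 1.4 to two propositions, proved in Sections 3 and 4. Appendix A contains the tree enumeration, Appendix B proves Theorem 1.5, and Appendix C contains the remaining proofs.

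## 2 Main results and discussions

### 2.1 On the parameters and the degree operators

Put
$$d=\lambda s,\qquad \lambda'=\lambda s(1-s),\qquad t=s^2,\qquad \Lambda_\pm=\lambda'\omega_\pm.$$
Let $\Pi_x$ be the law of $\lambda'\omega$ when $\omega$ has law proportional to $\omega^xe^{-d\omega}\mu(d\omega)$. It is supported in $[\Lambda_-,\Lambda_+]$. It increases stochastically in $x$, since the likelihood ratios are monotone. Let $\beta(\cdot\mid x)$ be the Poisson law with a random mean drawn from $\Pi_x$.

**Lemma 2.1.** For every $h\ge0$ the following hold.

1. Given $X=x$, the variable $X'$ is a sum of independent variables with laws $\mathrm{Bin}(x,s)$ and $\beta(\cdot\mid h+x)$.
2. The operator $R_h$ is positive semidefinite, with trace at most $e^{\Lambda_+}/(1-s)$.
3. Each $\rho_{h,i}$ is nondecreasing in $s$, and $\rho_{h,i}\ge s^i$.

*Proof.* Given $\omega$, the numbers of points kept by both thinnings, by the first only and by the second only are independent Poisson variables. Their means are $ds\omega$, $\lambda'\omega$ and $\lambda'\omega$. Bayes' rule gives Item 1.

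Let $U_sf(D)=\mathbb E[f(X)\mid D]$. Then $R_h=U_s^*U_s$. Since $\beta(b\mid x)\le\Lambda_+^b/b!$,
$$\sum_xR_h(x,x)\le\sum_{x\ge b\ge0}\binom xb s^{x-b}(1-s)^b\frac{\Lambda_+^b}{b!}=\frac{e^{\Lambda_+}}{1-s}.$$

For $s<s'$, the operator $U_s$ is $U_{s'}$ composed with a contraction, namely thinning at rate $s/s'$. This proves monotonicity.

For fixed $\omega$, the self-adjoint operator $f\mapsto\mathbb E[f(X')\mid X,\omega]$ preserves the degree $j$ of a polynomial and multiplies its leading coefficient by $s^j$. So it has eigenvalue $s^j$ on the $j$th Poisson orthogonal polynomial. Hence $\mathbb E f(X)f(X')\ge s^i\,\mathbb E f(X)^2$ for all polynomials of degree at most $i$. The min-max principle finishes the proof. ∎

### 2.2 Construction of the statistic

Fix an integer $\aleph$. Compress $R_h$ to the polynomials of degree at most $\aleph$. Choose an orthonormal eigenbasis $f_{h,0}=1,f_{h,1},\dots,f_{h,\aleph}$, with nonincreasing eigenvalues $\hat\rho_{h,i}$. Polynomials are dense in $L^2(q_h)$ because $q_h$ has exponential moments. Therefore $\hat\rho_{h,i}\to\rho_{h,i}$ as $\aleph\to\infty$.

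Let $\mathcal T_\aleph$ consist of the marked trees with at most $\aleph$ vertices and all marks at most $\aleph$. For $\mathbf T\in\mathcal T_\aleph$, define $\hat\rho(\mathbf T)$ like $\rho(\mathbf T)$, using the $\hat\rho_{h,i}$. Expand
$$f_{\deg v,\,\mathsf i(v)}(x)=\sum_{k\le\aleph}c_{v,k}(x)_k.$$
For $\mathbf k=(k_v)$, put $c_{\mathbf k}=\prod_vc_{v,k_v}$. Let $T^{\mathbf k}$ be $T$ with $k_v$ pendant vertices attached to each $v$. We call $T$ its *core*.

For a tree $S$, put $\mathsf w(S)=d^{\mathsf e(S)}\prod_vm_{\deg v}$. Define
$$W_{\mathbf T}(A)=\frac{\sum_{\mathbf k}c_{\mathbf k}\big(\mathrm{inj}(T^{\mathbf k},A)-\mathbb E\,\mathrm{inj}(T^{\mathbf k},A)\big)}{\sqrt{n\,|\mathrm{Aut}\,\mathbf T|\,\mathsf w(T)}},\qquad f(A,B)=\sum_{\mathbf T\in\mathcal T_\aleph}\hat\rho(\mathbf T)W_{\mathbf T}(A)W_{\mathbf T}(B).$$

**Proposition 2.2.** For fixed $\aleph$, the pairs $(W_{\mathbf T}(A),W_{\mathbf T}(B))$, $\mathbf T\in\mathcal T_\aleph$, converge in all joint moments to independent centered Gaussian pairs with unit variances. The correlation within a pair is $\hat\rho(\mathbf T)$ under $\mathbb P$ and $0$ under $\mathbb Q$.

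*Proof of Theorem 1.4, Item 1.* Let $\Sigma_\aleph=\sum_{\mathbf T\in\mathcal T_\aleph}\hat\rho(\mathbf T)^2$. Under $\mathbb Q$, the statistic $f$ has mean zero and limiting variance $\Sigma_\aleph$. Under $\mathbb P$, it has limiting mean $\Sigma_\aleph$ and limiting variance at most $2\Sigma_\aleph$. By Chebyshev's inequality, comparing $f$ with $\Sigma_\aleph/2$ gives total error at most $12/\Sigma_\aleph+o(1)$. If $s>s_*$, then $\Sigma_\aleph\to\infty$ by Fatou's lemma.

The test aborts if some degree exceeds $\log n$, which has probability $o(1)$. Otherwise it lists all the required embeddings in $n(\log n)^{C(\aleph)}$ operations. Letting $\aleph\to\infty$ sufficiently slowly gives vanishing error in time $n^{1+o(1)}$. ∎

### 2.3 Choice of the truncation

Let $K$ be a large constant. For graphs on a common set of $n$ vertices, write $(A,B)\in\mathcal G$ if both of the following hold:

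- The graph $A\cap B$ is a forest whose squared component sizes sum to at most $Kn$.
- The numbers $2\mathsf e(A\cap B)$, $2\mathsf e(A\setminus B)$ and $2\mathsf e(B\setminus A)$ are within $K\sqrt n$ of $dsn$, $\lambda'n$ and $\lambda'n$, respectively.

Define unnormalized measures
$$\mathsf P(A,B)=\mathbf 1_{\mathcal G}\,e^{(d+\lambda')n/2}\Big(\frac{ds}n\Big)^{\mathsf e(A\cap B)}\Big(\frac{\lambda'}n\Big)^{\mathsf e(A\triangle B)}\prod_v\mathbb E\big[\omega^{\deg_{A\cup B}v}e^{-(d+\lambda')\omega}\big],$$
$$\mathsf Q(A)=\mathbf 1\{|2\mathsf e(A)-dn|\le2K\sqrt n\}\,e^{dn/2}\Big(\frac dn\Big)^{\mathsf e(A)}\prod_v\mathbb E\big[\omega^{\deg_Av}e^{-d\omega}\big].$$
Let $\bar{\mathsf P}(A,B)$ be the average of $\mathsf P(\pi A,B)$ over all permutations $\pi$. It vanishes whenever $\mathsf Q(A)\mathsf Q(B)$ does.

**Lemma 2.3.** Suppose that $\lambda s^2m_2<1$ and $\epsilon^2\lambda s(2-s)m_2<1$. For $K$ large enough, there is a measure $\mathbb P^\circ\le\mathbb P$ of mass at least $c$ with $\mathbb P^\circ\le C\bar{\mathsf P}$. Moreover, $\mathsf Q$ has mass at most $C$.

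The proof is in Appendix C.1. Our main estimate is the following.

**Proposition 2.4.** If $s<s_*$ and $\lambda s^2<1$, then for every fixed $K$,
$$\mathfrak M:=\sum_{A,B}\frac{\bar{\mathsf P}(A,B)^2}{\mathsf Q(A)\mathsf Q(B)}=O(1).$$

*Proof of Theorem 1.4, Item 2.* Both results apply, since $m_2\ge1$. Let $\mathbb Q_1$ be the common marginal law of $A$ and $B$. The graphs with $\mathbb Q_1(A)<\eta\mathsf Q(A)$ have total $\mathbb Q_1$-probability at most $C\eta$. Applying Cauchy–Schwarz to the remaining pairs, we get for every event $\mathcal E$
$$\mathbb P^\circ(\mathcal E)\le2C\eta+C\eta^{-1}\sqrt{\mathfrak M\,\mathbb Q(\mathcal E)}.$$
Choose $\eta$ with $2C\eta\le c/4$. Then either $\mathbb Q(\mathcal E)$ exceeds a fixed positive constant, or $\mathbb P(\mathcal E^c)\ge\mathbb P^\circ(\mathcal E^c)\ge c/2$. ∎

## 3 Estimation of moments of the statistic

We prove Proposition 2.2. It suffices to treat $\mathbb P$, and we may take the hidden permutation to be the identity.

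**Higher cumulants.** We use the usual argument for subgraph counts [JLR00]. Families of embedding indicators on disjoint vertex sets are independent. So a joint cumulant of such indicators vanishes unless the union $S$ of the embedded trees is connected. In that case it is $O(n^{-\mathsf e(S)})$, and the pattern has $O(n^{\mathsf v(S)})=O(n^{\mathsf e(S)+1})$ placements. All joint cumulants of the counts are therefore $O(n)$. After normalization, those of order at least three tend to zero.

**Covariances.** A *gluing* of two trees $S,S'$ is a nonempty partial identification of their vertices for which the union is a tree. The product of the factors $1+\epsilon\sigma_u\sigma_v$ over the edges of a tree has mean one. Overlaps that create a cycle contribute $O(1)$. Hence
$$\frac1n\operatorname{Cov}\big(\mathrm{inj}(S,A),\mathrm{inj}(S',B)\big)\to\sum_{\text{gluings}}s^{\mathsf e(S\cap S')}\mathsf w(S\cup S')-\mathsf v(S)\mathsf w(S)\,\mathsf v(S')\mathsf w(S').\tag{3.1}$$
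Take $S=T^{\mathbf k}$ and $S'=T'^{\,\mathbf k'}$, multiply by $c_{\mathbf k}c'_{\mathbf k'}$, and sum.

Under $q_h$ we have $\mathbb E(X)_k=d^km_{h+k}/m_h$. A leaf $u$ of a core has a nonzero mark, so
$$\sum_kc_{u,k}\,d^km_{1+k}=\mathbb E_{q_1}f_{1,\mathsf i(u)}=0.\tag{3.2}$$
Write $\mathsf v(T^{\mathbf k})=\mathsf v(T)+\sum_vk_v$. Each resulting term of $\sum_{\mathbf k}c_{\mathbf k}\mathsf v(T^{\mathbf k})\mathsf w(T^{\mathbf k})$ factorizes over the core vertices. Since $T$ has at least two leaves, one of the factors is (3.2). So the last term of (3.1) contributes nothing.

In a gluing, call a leaf $u$ of one core *free* if it lies outside the other core, its pendant vertices are unshared, and its degree in the union is $1+k_u$.

If the cores do not coincide, we claim that a free leaf exists. There is a leaf $u$ of one core, outside the other, whose path to the other core starts with its own core edge. Indeed, if the cores meet, take any leaf of one that is outside the other. If they are disjoint, take a leaf that is not an endpoint of the path joining them. All other neighbors of $u$ are at distance at least two from the other core, so they are not in the other tree. Thus $u$ is free.

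Changing $k_u$ at a free leaf gives another gluing with the same free leaves. Group the gluings by everything except $k_u$ at their first free leaf. Each group sums to zero by (3.2).

In the remaining gluings the cores coincide. Such a gluing is an isomorphism $T\to T'$ together with a partial matching of the pendant vertices at each core vertex. A vertex of core degree $h$, with $k$ and $k'$ pendant vertices, contributes
$$\sum_r\binom kr\binom{k'}r r!\,s^rd^{k+k'-r}m_{h+k+k'-r}=m_h\,\mathbb E[(X)_k(X')_{k'}].$$
Summing against the coefficients gives $m_h\,\mathbb E[f_{h,i}(X)f_{h,i'}(X')]=m_h\hat\rho_{h,i}\mathbf 1\{i=i'\}$. So only isomorphisms that preserve the marks contribute. The core edges give $(ds)^{\mathsf e(T)}$, and the total is
$$\mathbf 1\{\mathbf T=\mathbf T'\}\,|\mathrm{Aut}\,\mathbf T|\,\mathsf w(T)\,\hat\rho(\mathbf T).$$

For two counts in the same graph, omit the factor $s$ on shared edges and replace $X'$ by $X$. The same computation gives the same total without $\hat\rho(\mathbf T)$. ∎

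## 4 Estimation of second moment

This section proves Proposition 2.4. Put $L=\lambda'n$ and $p_j=(1-s)s^{j-1}$ for $j\ge1$.

### 4.1 Decomposition into runs

Place $A$ and $B$ on disjoint $n$-sets $V_0$ and $V_1$, and let $\Gamma=A\sqcup B$. Let $\theta$ be a uniform permutation of $V_0\sqcup V_1$ that exchanges the two sides. The function $\mathsf P$ is symmetric and invariant under joint relabeling, so
$$\mathfrak M=\mathbb E_\theta\sum_{A,B}\frac{\mathsf P(\theta A,B)}{\mathsf Q(A)}\cdot\frac{\mathsf P(\theta B,A)}{\mathsf Q(B)}.$$

An edge $g\in\Gamma$ *survives* if $\theta g\in\Gamma$, and *dies* otherwise. It is *new* if $\theta^{-1}g\notin\Gamma$. Let $x_v=\deg_\Gamma v$, and let $b_v$ count the new edges at $v$. By definition,
$$b!\,\beta(b\mid x)=(\lambda')^b\,\frac{\mathbb E[\omega^{x+b}e^{-(d+\lambda')\omega}]}{\mathbb E[\omega^xe^{-d\omega}]}.$$
Hence every nonzero summand equals
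$$e^L\,s^{\#\text{surviving}}(1-s)^{\#\text{dying}}L^{-\#\text{new}}\prod_vb_v!\,\beta(b_v\mid x_{\theta^{-1}v}).\tag{4.1}$$

The edges whose whole $\theta$-orbit lies in $\Gamma$ form a graph $H\sqcup\theta H$. Here $H$ is a graph on $V_0$ that is invariant under the uniform permutation $\pi=\theta^2|_{V_0}$. Let $h_v$ be the degree of $v$ in $H\sqcup\theta H$. It is constant on each cycle of $\theta$. A cycle of $\pi$ of length $\ell$ corresponds to a cycle of $\theta$ of length $2\ell$.

By the definition of $\mathcal G$, the graph $H$ is *admissible*: it is a forest, its squared component sizes sum to at most $Kn$, and it has at least $(1-\lambda s^2)n/2$ isolated vertices.

The other edges of $\Gamma$ split into maximal *runs* $g,\theta g,\dots,\theta^{j-1}g$, each starting at a new edge. A run of length $j$ contributes $p_j/L$ to (4.1). Let $b_{v,j}$ count the runs of length $j$ whose first edge contains $v$. Then $b_v=\sum_jb_{v,j}$ and
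$$x_v=h_v+\sum_{j\ge1}\sum_{i=0}^{j-1}b_{\theta^{-i}v,\,j}.\tag{4.2}$$
We use (4.2) to define $x$ for any finitely supported array $b$.

Put $N_{a,j}=\sum_{v\in V_a}b_{v,j}$, $M_a=\sum_jN_{a,j}$ and $|b|=\sum_{a,j}jN_{a,j}$. The arrays that occur satisfy
$$\text{every }N_{a,j}\text{ is even},\qquad|M_a-L|\le K\sqrt n,\qquad|b|\le3dn.\tag{4.3}$$
The first edges of the runs of length $j$ starting in $V_a$ form a graph with degrees $(b_{v,j})_{v\in V_a}$. There are at most $(N_{a,j}-1)!!/\prod_{v\in V_a}b_{v,j}!$ such graphs. Together with $H$ and $\theta$, they determine $\Gamma$.

For a function $F(H,\pi)$ invariant under relabeling, the orbit-stabilizer formula gives
$$\langle F\rangle:=\mathbb E_\pi\sum_{H:\,\pi H=H}t^{\mathsf e(H)}F(H,\pi)=\sum_{[H]}t^{\mathsf e(H)}\,\mathbb E_{\pi\in\mathrm{Aut}\,H}F(H,\pi).$$
The sums run over admissible forests and their isomorphism classes, respectively. We have shown that
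$$\mathfrak M\le\Big\langle\sum_{b\text{ obeying (4.3)}}e^L\prod_{a,j}(N_{a,j}-1)!!\Big(\frac{p_j}L\Big)^{N_{a,j}/2}\prod_v\frac{b_v!}{\prod_jb_{v,j}!}\,\beta(b_v\mid x_{\theta^{-1}v})\Big\rangle.\tag{4.4}$$

### 4.2 Separating the endpoints

Let the $u_{a,j}$ be independent normal variables with mean $p_j$ and variance $p_j/L$, each conditioned to be positive. For even $N$, the quantity $(N-1)!!(p_j/L)^{N/2}$ is twice the integral of $u^N$ over $u>0$ against the centered normal density of variance $p_j/L$. Shifting the mean gives
$$e^{Lp_j/2}(N-1)!!\,(p_j/L)^{N/2}=\varkappa_j\,\mathbb E\big[u_{a,j}^Ne^{L(p_j-u_{a,j})}\big],\tag{4.5}$$
where $\varkappa_j=2\Pr\big(\mathrm N(0,1)>-\sqrt{Lp_j}\big)\le\min\{2,1+\sqrt{Lp_j}\}$.

Let $J=\max\{j:Lp_j\ge1\}$. Then $J=O(\log n)$ and $\prod_j\varkappa_j^2\le C4^J$. Put $U_a=\sum_ju_{a,j}$, which is almost surely finite, and define random probability laws $\nu_a(j)=u_{a,j}/U_a$.

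Multiply (4.5) over all $a,j$. The infinite product is justified by dominated convergence, since $e^{L(p_j-u_{a,j})}\le e^{Lp_j}$. By (4.3),
$$U_a^{M_a}e^{L(1-U_a)}\le e^{M_a\log(M_a/L)-M_a+L}\le e^{(M_a-L)^2/L}\le C.$$
Therefore (4.4) gives
$$\mathfrak M\le C\,4^J\,\mathbb E_\nu\Big\langle\sum_bw_\nu(b)\,\mathbf 1\{N_{a,j}\text{ is even for all }a\text{ and all }j\le J\}\,\mathbf 1\{|b|\le3dn\}\Big\rangle,\tag{4.6}$$
where
$$w_\nu(b)=\prod_{a}\prod_{v\in V_a}\beta(b_v\mid x_{\theta^{-1}v})\;b_v!\prod_j\frac{\nu_a(j)^{b_{v,j}}}{b_{v,j}!}.$$
This weight factorizes over the cycles of $\theta$.

### 4.3 Cycle weights as numbers of fixed points

Fix $\theta$, $H$ and $\nu$. Independently at each $v\in V_a$, sample a uniform variable in $(0,1)$ and a Poisson process of *candidates*. A candidate has a *level* in $[0,\Lambda_+]$ and a *length* $j\ge1$, and the intensity is Lebesgue measure times $\nu_a$. A candidate of length $j$ at $v$ *covers* $v,\theta v,\dots,\theta^{j-1}v$. Let $Z_v(x)\in[\Lambda_-,\Lambda_+]$ be the quantile of $\Pi_x$ at the uniform variable of $v$. It is nondecreasing in $x$.

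A set $\mathcal S$ of candidates defines an array $b(\mathcal S)$, which counts its members by position and length. It then defines $x$ through (4.2). Say that $\mathcal S$ *accepts* a candidate at $v$ if its level is at most $Z_v(x_{\theta^{-1}v})$. Call $\mathcal S$ *consistent* if it equals the set of candidates that it accepts.

A given array $b$ determines $x$, so it comes from at most one consistent set. By independence across vertices, it comes from one with probability exactly $w_\nu(b)$. Thus, for bounded $F$,
$$\sum_bw_\nu(b)F(b)=\mathbb E\sum_{\mathcal S\text{ consistent}}F(b(\mathcal S)).\tag{4.7}$$

Consistency is a separate condition on each cycle. Consider a cycle of $\theta$ of length $2\ell$ on which $h_v=h$. Let $\mathcal N$ be its number of consistent sets, and put $\Psi_h^\nu(\ell)=\mathbb E\mathcal N$. Write $\Psi_h(\ell)$ for this value when $\nu_0=\nu_1=p$. Let $\Delta(\nu)=\sum_{a,j}j^2|\nu_a(j)-p_j|$.

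**Lemma 4.1.** The following hold uniformly in $h$ and $\ell$.

1. If $\Delta(\nu)\le1$, then $1\le\mathbb E\mathcal N\le\mathbb E\mathcal N^2\le1+C/\sqrt\ell$.
2. For each $z>1$, we have $\Psi^\nu_h(\ell)\le z^\ell\Psi_h(\ell)$ whenever $\Delta(\nu)$ is small enough.
3. For every $\nu$ and every $\delta>0$, the consistent sets of the cycle satisfy $\mathbb E\sum_{\mathcal S}e^{-\delta|b(\mathcal S)|}\le e^{2\Lambda_+/\delta}$.

*Proof.* The acceptance map is monotone on a finite lattice of sets, so it has a fixed point. Thus $\mathcal N\ge1$.

Fix a vertex $v$ of the cycle. A consistent set is determined by its members that cover $v$. Indeed, these members determine $x_v$, and hence the members at $\theta v$. More generally, together with the members at $\theta v,\dots,\theta^iv$, they determine $x_{\theta^iv}$, and hence the members at $\theta^{i+1}v$.

So $\mathcal N\le2^{\kappa_v}$ for every $v$, where $\kappa_v$ counts the candidates covering $v$. Put $\bar\nu=\max(\nu_0,\nu_1)$. The candidates of length $j$ covering $v$ are Poisson in number, with mean at most $\Lambda_+j\bar\nu(j)$.

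For Item 1, each vertex is uncovered with probability at least $c$. The covariance of $\mathbf 1\{\kappa_v=0\}$ and $\mathbf 1\{\kappa_{v'}=0\}$ is at most the expected number of candidates covering both vertices. Summed over $v'$, this is at most $2\Lambda_+\sum_jj^2\bar\nu(j)\le C$. By Chebyshev's inequality, all vertices are covered with probability at most $C/\ell$. Off this event, $\mathcal N=1$. Hence
$$\mathbb E\mathcal N^2\le1+(\mathbb E16^{\kappa_v})^{1/2}(C/\ell)^{1/2}\le1+C/\sqrt\ell.$$

For Item 2, large $\ell$ are handled by Item 1. For the remaining finitely many $\ell$, couple the candidate lengths under $\nu$ and under $p$. With $N\sim\mathrm{Poi}(2\ell\Lambda_+)$, this gives $|\Psi_h^\nu(\ell)-\Psi_h(\ell)|\le\Delta(\nu)\,\mathbb E[N2^N]$. Now use $\Psi_h(\ell)\ge1$.

For Item 3, the sum is at most the product of $1+e^{-\delta\cdot\text{length}}$ over the candidates covering $v$. This product has expectation at most $\exp\big(\Lambda_+\sum_jje^{-\delta j}\bar\nu(j)\big)\le e^{2\Lambda_+/\delta}$. ∎

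### 4.4 The parity constraint

Put $\gamma_j=\min_a\min\{\nu_a(j),\nu_a(j+1)\}$. For a cycle $O$ of $\pi$, let $\deg O$ be the common degree of its vertices in $H$.

**Lemma 4.2.** If $H$ is admissible and $\Delta(\nu)\le1$, then
$$4^J\sum_bw_\nu(b)\,\mathbf 1\{N_{a,j}\text{ is even for all }a\text{ and all }j\le J\}$$
is at most
$$\Big(1+\sum_{j\le J}4^{J-j+1}e^{-cn\gamma_j}\Big)\prod_{O:\,\deg O=0}\Big(1+\frac C{\sqrt{|O|}}\Big)\prod_{O:\,\deg O>0}\Psi^\nu_{\deg O}(|O|).$$

*Proof.* For $I\subset\{0,1\}\times[J]$, put $N_I=\sum_{(a,j)\in I}N_{a,j}$. By (4.7), the quantity to be bounded equals
$$\sum_I\mathbb E\sum_{\mathcal S\text{ consistent}}(-1)^{N_I}.$$
By Lemma 4.1, the term $I=\varnothing$ is at most the product over cycles in the statement.

For nonempty $I$, choose $(a,j)$, with $j$ minimal, such that exactly one of $(a,j)$ and $(a,j+1)$ lies in $I$. Then $j\le J$, and at most $4^{J-j+1}$ sets $I$ give the same $j$.

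Call a candidate *sure* if its level is at most $\Lambda_-$. Sure candidates belong to every consistent set. At each vertex of $V_a$, realize the sure candidates as the union of two independent Poisson processes. The first has total rate $2\gamma_j\Lambda_-$, and each of its members has length $j$ or $j+1$ according to a fair coin. Call these members *flexible*.

Call $v\in V_a$ *pivotal* if $h_v=0$, there is a flexible candidate at $v$, and all candidates at $\theta^{j+1}v$ are sure. These events do not depend on the coins. They are independent over $v$, because the sure and non-sure candidates are independent. For each of the at least $cn$ vertices with $h_v=0$, the probability is at least $(1-e^{-2\gamma_j\Lambda_-})e^{-\Lambda_+}$. So no vertex is pivotal with probability at most $e^{-cn\gamma_j}$.

Suppose that a pivotal vertex exists. Take the first one, $v$, and flip the coin of its flexible candidate of lowest level. For any set containing this candidate, the flip changes $x$ only at $\theta^jv$. This can affect acceptance only at $\theta^{j+1}v$, where all candidates are sure. So the consistent sets are unchanged, while $(-1)^{N_I}$ changes sign for each of them. The flip is a measure-preserving involution, so this event contributes zero.

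The complementary event depends only on the cycles with $\deg O=0$. Apply Cauchy–Schwarz and Item 1 of Lemma 4.1 to these cycles, and use independence for the others. ∎

### 4.5 Summing over forests

For $z>1$, $\ell\ge1$ and a forest $H$, define
$$\Omega_\ell(H)=z^{\ell\mathsf v(H)}\,t^{\ell\mathsf e(H)}\;\mathbb E_{\pi\in\mathrm{Aut}\,H}\prod_{O\text{ cycle of }\pi}\Psi_{\deg O}(\ell|O|).$$

**Lemma 4.3.** If $s<s_*$, then $\sum_H\Omega_1(H)<\infty$ for some $z>1$, where the sum is over all unlabeled forests without isolated vertices.

The proof is in Appendix A.

*Proof of Proposition 2.4.* Fix $z$ from Lemma 4.3. Let
$$\mathcal R=\Big\{\sum_{a,j}j^2|u_{a,j}-p_j|\le\eta\Big\}.$$
Choose $\eta$ so small that, on $\mathcal R$, we have $U_a\le2$ and Items 1 and 2 of Lemma 4.1 apply.

The variables $\xi_{a,j}=(u_{a,j}-p_j)\sqrt{L/p_j}$ are standard normals conditioned on events of probability at least $1/2$. So $\mathbb Ee^{\xi_{a,j}^2/4}\le2\sqrt2$. Since $\sum_jj^2\sqrt{p_j}<\infty$, the inequalities of Jensen and Markov give $\Pr(\mathcal R^c)\le Ce^{-c_1n}$ for some $c_1>0$. We split (4.6) according to $\mathcal R$.

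**The contribution of $\mathcal R$.** Drop the restriction on $|b|$ and apply Lemma 4.2. A uniform automorphism of $H$ permutes the isolated vertices uniformly and independently of the rest. The joint factorial moments of the cycle counts of a uniform permutation are at most those of independent $\mathrm{Poi}(1/\ell)$ variables. So the product over cycles with $\deg O=0$ has mean at most $\exp(C\sum_\ell\ell^{-3/2})$.

By Item 2 of Lemma 4.1, the other cycles contribute at most $\sum_H\Omega_1(H)<\infty$ after summing over $H$. Both bounds are uniform on $\mathcal R$.

On $\mathcal R$ we have $\nu_a(j)\ge p_j/4$ unless $\xi_{a,j}<-\sqrt{Lp_j}/2$. Hence $\mathbb E[\mathbf 1_{\mathcal R}e^{-cn\gamma_j}]\le Ce^{-cLp_j}$, with a new constant $c$. Since $Lp_j\ge s^{-(J-j)}$, the first factor in Lemma 4.2 has mean on $\mathcal R$ at most
$$1+C\sum_{r\ge0}4^re^{-cs^{-r}}<\infty.$$
So the contribution of $\mathcal R$ is $O(1)$.

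**The contribution of $\mathcal R^c$.** Drop the parity constraint, and use $\mathbf 1\{|b|\le3dn\}\le e^{3d\delta n-\delta|b|}$ with $3d\delta=c_1/4$. Let $\Theta=\lceil e^{2\Lambda_+/\delta}\rceil$. By Item 3 of Lemma 4.1, the contribution is at most
$$n^{O(1)}e^{-3c_1n/4}\,\big\langle\Theta^{\#\text{cycles of }\pi}\big\rangle.$$

Fix a large integer $r$. In an admissible forest, at most $Kn/r$ vertices lie in components with more than $r$ vertices. There are at most $4^{m+1}$ unlabeled forests with at most $m$ vertices. So the large components contribute a factor of at most $4(4\Theta)^{Kn/r}$.

The other components have a bounded number of shapes, and each shape has some multiplicity $k\le n$. The $k$ copies are permuted uniformly, and each cycle of copies contains at most $r$ cycles of vertices. They therefore contribute at most $\binom{k+\Theta^r-1}{k}=n^{O(1)}$. Summing over the multiplicities costs another factor $n^{O(1)}$.

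Choose $r$ with $(4\Theta)^{K/r}\le e^{c_1/4}$. The contribution of $\mathcal R^c$ is then $o(1)$. ∎

## Appendix A. Preliminary results on trees

### A.1 A trace identity

Put $\Phi_h(\ell)=\operatorname{tr}R_h^{2\ell}=\sum_i\rho_{h,i}^{2\ell}$.

**Lemma A.1.** $\Phi_h(\ell)=\sum_{k\ge0}t^{k\ell}\,\Psi_{h+k}(\ell)$.

*Proof.* By Lemma 2.1 and the definition of $w_\nu$, both sides are sums, over cyclic sequences $(x_i,b_i)_{i\in\mathbb Z/2\ell}$, of an integer times
$$\prod_is^{x_i-b_i}(1-s)^{b_i}\beta(b_i\mid h+x_{i-1}).$$
On the left, the integer is $\prod_i\binom{x_{i-1}}{x_i-b_i}$. On the right, it counts the choices of $k\ge0$ and of an ordered list of $b_i$ lengths at each site $i$, such that site $i$ is covered $x_i-k$ times, with multiplicity. We give a bijection between the objects counted.

Put a stack of $x_i$ slots at site $i$. Choose $x_i-b_i$ slots at site $i-1$ and link them, in order, to the lowest slots at site $i$. The links form closed trajectories, and finite trajectories that start at the top $b_i$ slots of each site $i$. Height never increases along a link, so a closed trajectory has constant height and goes around exactly once. Let $k$ count the closed trajectories, and list the lengths of the finite ones by starting slot.

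Links preserve order, and new trajectories enter at the top. So each stack holds the closed trajectories first, followed by the visits of finite trajectories in decreasing order of age, with ties broken by list position. Applied to any $k$ and lists as above, this rule produces the unique links that give them. ∎

### A.2 Generating functions

Define polynomials $\mathsf h_k$ by $\sum_k\mathsf h_k(a_1,a_2,\dots)x^k=\exp(\sum_ra_rx^r/r)$. These are the cycle indices of the symmetric groups, and they enumerate multisets [Pol37]. For a nonnegative sequence $y=(y_\ell)_{\ell\ge1}$, put
$$\|y\|=\sum_\ell t^\ell y_\ell,\qquad G_\ell(y)=\sum_{k\ge0}\Psi_{k+1}(\ell)\,\mathsf h_k(t^\ell y_\ell,t^{2\ell}y_{2\ell},\dots).$$
By Lemma 4.1, $C_0=\sup_{h,\ell}\Psi_h(\ell)$ is finite. The $\mathsf h_k$ have nonnegative coefficients, so for $y,y'\ge0$ of finite norm,
$$G_\ell(y)\le C_0e^{\|y\|},\qquad G_\ell(y+y')\le G_\ell(y)+C_0e^{\|y\|}\big(e^{\|y'\|}-1\big).\tag{A.1}$$

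A *planted tree* is a rooted tree in which the degree of every vertex, including the root, is taken to be its number of children plus one. A *planted marked tree* $\tau$ also has marks, which are nonzero at childless vertices. Define $\rho(\tau)$ as in Definition 1.3, using these degrees. For $u\ge1$, put
$$\varphi_\ell=\sum_\tau\big(u^{\mathsf v(\tau)}\rho(\tau)^2\big)^\ell.$$
Then
$$1+u^{-\ell}\varphi_\ell=\sum_{k\ge0}\Phi_{k+1}(\ell)\,\mathsf h_k(t^\ell\varphi_\ell,t^{2\ell}\varphi_{2\ell},\dots)=G_\ell(1+\varphi).\tag{A.2}$$
The first equality is the decomposition at the root. For the second, adding $1$ to every $\varphi_r$ multiplies the generating function of the $\mathsf h_k$ by $(1-t^\ell x)^{-1}$, and Lemma A.1 applies.

Suppose that $s<s_*$. We claim that
$$\varphi_1<\infty\ \text{ and }\ \|\varphi\|<\infty\qquad\text{for some }u\in(1,1/t).\tag{A.3}$$
Choose $s'\in(s,1)$ with $\mathcal Z(s')<\infty$. By Lemma 2.1, the value of $\rho(\mathbf T)$ at $s$ is at most $(s/s')^{\mathsf e(T)}$ times its value at $s'$. Attaching a leaf with mark $1$ to the root of $\tau$ gives a marked tree $\mathbf T$ with $\rho(\mathbf T)\ge s^2\rho(\tau)$. Each $\mathbf T$ arises at most $\mathsf v(T)$ times. So $\varphi_1<\infty$ for $u<(s'/s)^2$. Finally, $tu^{\mathsf v(\tau)}\rho(\tau)^2\le ut<1$ for every $\tau$, which gives $\|\varphi\|<\infty$.

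### A.3 Proof of Lemma 4.3

A uniform automorphism of $k$ copies of a tree $T$ permutes the copies uniformly. On a cycle of $r$ copies, the return map is a uniform automorphism of $T$, and its cycle lengths are multiplied by $r$. Hence the $\Omega_\ell$-weight of $k$ copies is $\mathsf h_k(\Omega_\ell(T),\Omega_{2\ell}(T),\dots)$. It follows that
$$\sum_H\Omega_1(H)=\exp\Big(\sum_{\ell\ge1}\frac1\ell\sum_T\Omega_\ell(T)\Big),\tag{A.4}$$
where $T$ ranges over unlabeled trees with at least one edge.

Let $Y_\ell$ be the sum of $\Omega_\ell$ over planted trees, with automorphisms fixing the root. The same reasoning gives $Y_\ell=z^\ell G_\ell(Y)$. Truncating by height shows that $Y$ is the limit of this recursion started from zero. Thus $Y\le y$ for every $y\ge0$ that satisfies $z^\ell G_\ell(y)\le y_\ell$ for all $\ell$.

We construct such a $y$. Take $u$ from (A.3), and put
$$y^*=1+\varphi,\qquad y'_\ell=C_0e^{\|y^*\|+1}z^\ell\,\mathbf 1\{\ell>\ell_0\},\qquad y=y^*+y'.$$
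If $\|y'\|\le1$, then (A.1) gives the required inequality for $\ell>\ell_0$.

For $\ell\le\ell_0$, the single vertex with mark $1$ shows that $\varphi_\ell\ge(ut)^\ell\ge(ut)^{\ell_0}$. So (A.1) and (A.2) give
$$G_\ell(y)\le y_\ell-(1-1/u)(ut)^{\ell_0}+C\|y'\|,$$
with $C$ independent of $\ell_0$. At $z=1$ we have $\|y'\|=O(t^{\ell_0})$. Since $u>1$, we can fix $\ell_0$ so large that $\|y'\|<1$ and $G_\ell(y)<y_\ell$ for all $\ell\le\ell_0$. By continuity, all the required inequalities hold for some $z>1$ with $z^2t<1$.

Thus $\|Y\|<\infty$, and (A.1) gives $Y_\ell\le Cz^\ell$. Every tree has a central vertex or a central edge, which all its automorphisms preserve. Therefore
$$\sum_T\Omega_\ell(T)\le C_0z^\ell\sum_{k\ge1}\mathsf h_k(t^\ell Y_\ell,t^{2\ell}Y_{2\ell},\dots)+t^\ell\,\mathsf h_2(Y_\ell,Y_{2\ell})=O\big((z^2t)^\ell\big).$$
So (A.4) is finite. ∎

## Appendix B. Proof of Theorem 1.5

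**Item 1.** By Lemma 2.1, $\mathcal Z(s)\le\sum_{k\ge2}4^ks^{2k-2}\big(e^{\Lambda_+}/(1-s)\big)^k$. This is finite for small $s$, so $s_*>0$.

Attaching $\mathsf i(v)$ leaves to each vertex $v$ is a bijection from marked trees to unlabeled trees of diameter at least three. Since $\rho_{h,i}\ge s^i$, we get $s_*\le\sqrt\alpha$. If $\omega\equiv1$, then $\rho_{h,i}=s^i$ and equality holds.

Now let $\omega$ be nonconstant. Then $\vartheta=m_3/m_2-m_2>0$ by Cauchy–Schwarz. Taking $h=1$,
$$\rho_{1,1}\ge\operatorname{Corr}(X,X')=s\,\frac{1+\lambda\vartheta}{1+\lambda s\vartheta}.$$
So $g=t(\rho_{1,1}^2-t)$ stays bounded away from zero as $t\uparrow\alpha$.

Let $\mathsf r$ be the generating function of unlabeled rooted trees, counted by vertices. It satisfies $\mathsf r(x)=x\exp(\sum_\ell\mathsf r(x^\ell)/\ell)$ and $\mathsf r(\alpha)=1$ [Ott48]. Hence the function
$$\chi(t)=t\exp\Big(1+\sum_{\ell\ge2}\mathsf r(t^\ell)/\ell\Big)$$
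tends to $1$ as $t\uparrow\alpha$.

Take $s<s_*$ and $u=1$. Then $w=t(1+\varphi_1)$ is finite by (A.3). Attaching leaves as above gives $t^\ell(1+\varphi_\ell)\ge\mathsf r(t^\ell)$. Also $\Phi_h(1)\ge1/(1-t)$ for all $h$, and $\Phi_1(1)\ge1/(1-t)+g/t$. So (A.2) yields
$$w\ge g+\chi(t)e^{w-1}.$$
Since $e^{w-g-1}\ge w-g>0$, we conclude that $\chi(t)e^g\le1$. This fails for $t$ close enough to $\alpha$. Hence $s_*<\sqrt\alpha$.

**Item 2.** The operator $R_h$ is a compression of $f(\omega,x)\mapsto\mathbb E[f(\omega,X')\mid\omega,X=x]$. The latter has eigenvalues $s^j$, each with multiplicity $k$. So $\rho_{h,i}\le s^{\lfloor i/k\rfloor}$.

Replace a mark $kj+r$, where $0\le r<k$, by the color $r$ and $j$ pendant leaves of color $0$. This map is injective, since deleting the leaves of color $0$ recovers $T$. If the resulting tree has $m$ edges, then $\rho(\mathbf T)\le s^m$. So $\mathcal Z(s)<\infty$ when $s^2<\alpha_k$.

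**Item 3.** Fix $s<\min\{\eta,1\}$ and an integer $k>s^{-2}$. For large $M$, give mass $M^{-3k}$ to each of $M,M^2,\dots,M^k$. Put the remaining mass at the point $1-o(1)$ that makes the mean one. Then $\operatorname{Var}\omega\to0$ as $M\to\infty$.

Take $h=2$ and $I_j=[dM^j/2,\,2dM^j]$. Given $\omega=M^j$, both $X$ and $X'$ lie in $I_j$ except with probability $O(e^{-cM})$. Given any other weight, $X\in I_j$ has probability $O(e^{-cM})$. The atoms have only polynomially small mass, so $\Pr(X'\in I_j\mid X\in I_j)\to1$.

The normalized indicators of the $I_j$ are orthonormal. Hence $\Phi_2(1)\ge k-o(1)>s^{-2}$. Marked paths with $r$ inner vertices and both end marks equal to $1$ contribute at least $\frac12s^{2r+6}\Phi_2(1)^r$ to $\mathcal Z(s)$. So $\mathcal Z(s)=\infty$. Since $\mathcal Z$ is nondecreasing, $s_*\le s$. ∎

## Appendix C. Supplementary proofs

### C.1 Proof of Lemma 2.3

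We work with $A$ and $B$ before relabeling.

**The event $\mathcal G$.** The expected number of cycles in $A\cap B$ is at most $\sum_{k\ge3}(\lambda s^2m_2)^k<\infty$. Condition on the weights and signs, and let $\Xi$ be the conditional expected number of cycles. By Harris's inequality, $A\cap B$ is a forest with conditional probability at least $e^{-2\Xi}$. By Jensen's inequality, it is a forest with probability at least a constant $c_2>0$ that does not depend on $K$.

Counting paths shows that the squared component sizes of $A\cap B$ have expected sum $O(n)$. The three edge counts in the definition of $\mathcal G$ have the stated means up to $O(1)$, and have variances $O(n)$. Hence $\Pr(\mathcal G)\ge c_2-C/K$, with $C$ independent of $K$.

**Removing the communities.** The graph $A\cup B$ follows Definition 1.1 with $\lambda$ replaced by $\bar\lambda=d+\lambda'=\lambda s(2-s)$. Given $A\cup B$, the law of $(A,B)$ depends neither on $\epsilon$ nor on the weights.

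Given the weights, let $\mathsf L$ be the likelihood ratio of $A\cup B$ against the model with $\epsilon=0$. We bound its second moment as in [MNS15]. Put $r_{uv}=\bar\lambda\omega_u\omega_v/n$, and let the $\tau_v$ be independent uniform signs. Then
$$\mathbb E_{\epsilon=0}[\mathsf L^2\mid\omega]=\mathbb E_\tau\prod_{u<v}\Big(1+\frac{\epsilon^2r_{uv}\tau_u\tau_v}{1-r_{uv}}\Big)\le C\,\mathbb E_\tau\, e^{\frac{\epsilon^2\bar\lambda}{2n}(\sum_v\omega_v\tau_v)^2}\le C\Big(1-\frac{\epsilon^2\bar\lambda}n\sum_v\omega_v^2\Big)^{-1/2},$$
provided that the last bracket is positive. The final step uses a Gaussian integral and $\cosh x\le e^{x^2/2}$. The bracket converges in probability to $1-\epsilon^2\bar\lambda m_2>0$. So $\Pr(\mathsf L>K)\le C/K+o(1)$ under the true law.

Fix $K$ so large that $\mathcal G\cap\{\mathsf L\le K\}$ has probability at least $c_2/2$. Let $\mathbb P^\circ$ be the law of the observed pair restricted to this event.

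**The comparison with $\mathsf P$.** Take $\epsilon=0$ and $(A,B)\in\mathcal G$. Given the weights, the probability of this pair is
$$\Big(\frac{ds}n\Big)^{\mathsf e(A\cap B)}\Big(\frac{\lambda'}n\Big)^{\mathsf e(A\triangle B)}\prod_v\omega_v^{\deg_{A\cup B}v}\prod_{uv\notin A\cup B}(1-r_{uv}).$$
Since $A\cup B$ has $O(n)$ edges, the last product is at most
$$Ce^{-\bar\lambda(\sum_v\omega_v)^2/2n}\le Ce^{\bar\lambda n/2-\bar\lambda\sum_v\omega_v}.$$
Averaging over the weights gives at most $C\mathsf P(A,B)$. Multiplying by $K$ and averaging over the relabeling gives $\mathbb P^\circ\le C\bar{\mathsf P}$.

**The mass of $\mathsf Q$.** At most $(N-1)!!/\prod_vx_v!$ graphs have degrees $(x_v)$ with sum $N$. So the graphs with $N/2$ edges have $\mathsf Q$-mass at most
$$e^{dn/2}(N-1)!!\,(dn)^{-N/2}\;q_0^{*n}(N),$$
where $q_0^{*n}$ is the $n$-fold convolution. Since $(N-1)!!\le C(N/e)^{N/2}$, the factor before $q_0^{*n}(N)$ is at most $Ce^{(N-dn)^2/2dn}$. This is bounded for $|N-dn|\le2K\sqrt n$. Summing over $N$ finishes the proof. ∎

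### C.2 Proof of Theorem 1.4, Item 3

We use the following result [BJR07, Theorems 3.1 and 3.5, Proposition 10.1]. Consider a sparse inhomogeneous random graph with i.i.d. types and a bounded, continuous, positive kernel whose integral operator has norm greater than one. With probability $1-o(1)$, its largest component has at least $cn$ more edges than vertices.

The aligned intersection graph has kernel $\lambda s^2\omega\omega'(1+\epsilon\sigma\sigma')$. The function $\omega$ is an eigenfunction, with eigenvalue $\lambda s^2m_2>1$. So under $\mathbb P$, with probability $1-o(1)$, the graphs $A$ and $B$ contain isomorphic subgraphs with $k$ vertices and $m=k+\lceil cn\rceil$ edges, for some $k\le n$.

Under $\mathbb Q$, the graphs are dominated by two independent copies of $\mathcal G(n,C/n)$. The probability of such a common subgraph is then at most
$$\sum_{k\le n}2^nn^k\binom{n^2}{m}\Big(\frac Cn\Big)^{2m}\le e^{O(n)}n^{-cn}=o(1).\qquad∎$$
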